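# Few-Round Policies for 20 Questions Target Localization: The Entropy Cost of Small Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A target drawn uniformly from $[0,1]$ is to be located with yes/no questions. The answers pass through a memoryless channel whose two output laws are distinct and have the same support. The non-adaptive dyadic policy minimizes the expected entropy of the posterior, yet its mean squared error does not tend to zero. We ask how much entropy must be given up to reach mean squared error $e^{-L}$ with $r$ non-adaptive rounds of arbitrary questions. For each fixed $r$, as $L\to\infty$, the least excess entropy has exact order $L^{2^{1-r}}(\ln L)^{1-2^{1-r}}$. Keeping the excess below a fixed $\delta>0$ takes $\log_2\ln L+\ln^*L+O(1)$ rounds, where $\ln^*$ is the iterated logarithm. Both bounds are attained with $O(L)$ questions. With no excess at all, and no limit on the size of a round, the number of rounds jumps to $L/\ln(1/\sigma^2)+O(1)$, for an explicit channel constant $\sigma$.

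## 1. Introduction

Let $X$ be uniform on $[0,1]$, and suppose that we may ask $n$ times whether $X$ lies in a set of our choice. The answers are corrupted by a memoryless channel of capacity $C$. A policy can be judged by the expected differential entropy of the posterior, or by the distortion $D=E[(X-\hat X)^2]$. The expected entropy is at least $-nC$ [2]. We write it as
$$-nC+\Delta$$
and call $\Delta\ge0$ the *regret* of the policy.

On a binary symmetric channel, the bisection policy does well on both counts: its regret is zero [2] and its distortion decays exponentially in $n$ [3]. It must, however, wait for each answer before choosing the next question.

The known non-adaptive policies do well on at most one count. The dyadic policy, which asks for each binary digit once, has zero regret [2], but its distortion stays bounded away from zero. Variani, Lahouel, Bar-Hen and Jedynak [1] point out this gap between the two losses and repair the dyadic policy by repeating digits. Their Aurelian policy has distortion $\exp(-\Theta(\sqrt n))$. It reads only $O(\sqrt n)$ digits, so its regret is $nC-O(\sqrt n)$. Chung, Sadler, Zheng and Hero [4] obtain exponential decay from codes of rate below capacity, again with regret linear in $n$. The non-adaptive policies of [5] work near capacity, but they control a probability of excess resolution and not the distortion.

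Is this conflict necessary, and if so, how much adaptivity removes it? We answer both questions for every binary-input channel whose two output laws are distinct and have the same support. Suppose that the questions are asked in $r$ rounds and that we require $D\le e^{-cn}$, for a small enough constant $c>0$.

| Number of rounds | Order of the least regret |
|---|---|
| $1$ | $n$ |
| $2$ | $\sqrt{n\ln n}$ |
| $3$ | $n^{1/4}(\ln n)^{3/4}$ |
| any fixed $r$ | $n^{2^{1-r}}(\ln n)^{1-2^{1-r}}$ |

The least number of rounds that brings the regret below a fixed $\delta>0$ is
$$\log_2\ln n+\ln^*n+O(1).$$
Here $\ln^*x$ counts how many times $\ln$ must be applied to $x$ to reach a value at most $1$. Regret exactly zero requires a number of rounds proportional to $n$. Thus almost all of the adaptivity of bisection goes into its last $\delta$ nats.

The closest earlier result is due to Borade, Nakiboğlu and Zheng [6]. They show that a capacity-achieving code without feedback cannot give even one bit a positive error exponent, while variable-length codes with full feedback can. The first row of the table is a quantitative counterpart of their first statement. Our subject is the range between these two extremes.

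Several ideas in the proofs come from elsewhere. Iterated square roots appear in multistage boundary crossing for a given Brownian motion [7]. Here the policy designs the process, so we must show that no design can suppress its fluctuations. That step is related to Talagrand's convolution conjecture [8–11]. We use the idea of Eldan and Lee [8] of perturbing a law in proportion to its own drift. As in Shaposhnikov [11], we work one coordinate at a time and condition on the noiseless input. We need Gaussian lower bounds on both tails, for general channels, and we prove them in full. The sequential coupling in Lemma 5 follows Marton [12].

## 2. Equivalent transmission problem

A true answer $z\in\{0,1\}$ produces an observation with density or mass function $f_z$. **Throughout, $f_0\neq f_1$ and both are positive on a common support.** Let $\alpha\in(0,1)$ be the capacity-achieving probability of the input $1$, and put
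$$f=\alpha f_1+(1-\alpha)f_0,\qquad \kappa=\min(\alpha,1-\alpha),\qquad \sigma^2=\int\frac{f_0f_1}{f}\in(0,1).$$
The optimality of $\alpha$ gives $\mathrm{KL}(f_0\|f)=\mathrm{KL}(f_1\|f)=C$. For a binary symmetric channel with crossover probability $p$, we have $\sigma^2=4p(1-p)$. We write $f^m$ for the product density. Unless stated otherwise, $c$ and $K$ are positive constants that depend only on the channel and may change from line to line.

An *$r$-round policy* asks batches of fixed sizes $n_1,\dots,n_r$, with sum $n$. The sets of round $j$ are arbitrary Borel sets, chosen measurably from the history $B_{j-1}$ of earlier answers. In communication terms, $X$ is transmitted with $r-1$ occasions for feedback. The distortion and the regret are
$$D=E[\operatorname{var}(X\mid B_r)],\qquad \Delta=nC-I(X;B_r).$$

Let $Y^{(j)}$ be the answers of round $j$, and let $p_j$ be their density given $B_{j-1}$. Given also $X$, their law has divergence exactly $n_jC$ from $f^{n_j}$. The chain rule therefore gives
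$$\Delta=\sum_{j=1}^r\Delta_j,\qquad \Delta_j=E\,\mathrm{KL}(p_j\|f^{n_j}).\tag{1}$$
A round costs nothing exactly when its answers look like independent draws from $f$.

We quantize the target into $M\ge2$ cells and treat $S=\lfloor MX\rfloor$ as the message. Let $\pi_j$ be its posterior after round $j$, and set
$$u_j=-\ln\pi_j(S),\qquad H_j=Eu_j,\qquad \varepsilon_j=E\big[1-\max_s\pi_j(s)\big].$$
These are the surprisal of the true cell, the conditional entropy and the error probability. Both $H_j$ and $\varepsilon_j$ are non-increasing in $j$, and $\varepsilon_j\le H_j$. Bayes' rule reads
$$u_j=u_{j-1}-V_j+W_j,\qquad V_j=\ln\frac{p_j(Y^{(j)}\mid S)}{f^{n_j}(Y^{(j)})},\qquad W_j=\ln\frac{p_j(Y^{(j)})}{f^{n_j}(Y^{(j)})}.\tag{2}$$
Note that $EW_j=\Delta_j$ and $Ee^{-W_j}=1$.

Identity (2) explains the results. Round $j$ delivers a random amount $V_j$ of information against a demand $u_{j-1}$. Any surplus becomes regret, and any shortfall is passed on to the next round.

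We also use a simple fact about a posterior $\pi$. Assigning the cells one at a time to the lighter of two groups keeps the two masses within $\max\pi$ of each other. Hence some set $\mathcal A$ of cells has mass $a$ with
$$\tfrac12(1-\max\pi)\le a\le\tfrac12.\tag{3}$$

## 3. End-to-end distortion and regret

We begin with policies that are exactly optimal for entropy. Proofs of the theorems and lemmas are in the Appendix.

**Theorem 1.** *The infimum $D_r^0$ of the distortion over all $r$-round policies with zero regret, with any number of questions, satisfies*
$$\frac{\sigma^{2r}}{12}\le D_r^0\le\frac{\sigma^{2r}}{2\pi}.$$
*Hence the least number of rounds that gives zero regret and $D\le e^{-L}$ is $L/\ln(1/\sigma^2)+O(1)$.*

The lower bound is a maximal correlation argument [14]. The upper bound uses posterior matching [15] to imitate the Schalkwijk–Kailath scheme.

With positive regret much more is possible. The next two lemmas limit what one round can do, however many questions it contains.

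**Lemma 1.** *For every policy and every round $j$,*
$$\ln\frac1{\varepsilon_j}\le\frac{K(\Delta+1)}{\varepsilon_{j-1}}.$$

**Lemma 2.** *There are channel constants $c_0,K_0>0$ such that, for every policy, every round $j$ and all $2\le w\le c_0T$,*
$$\Pr(u_j\ge w/2)\ \ge\ \Pr(u_{j-1}\ge T)-3e^{K_0w^2/T}\sqrt{\frac{\Delta+1}{w}},\tag{4}$$
$$\Pr(u_{j-1}\ge T)\ \le\ \frac{\Delta+4}{w}+e^{K_0w^2/T}\sqrt{2\varepsilon_j+e^{-w/2}}.\tag{5}$$

Roughly, a round of small regret can at best take the square root of a large surprisal, and it can at best exponentiate $1/\varepsilon$. Iterating these limits gives the lower bounds.

**Theorem 2.** *Consider a policy with $r$ rounds, any number of questions, and $D\le e^{-L}$.*

*(a) For each fixed $r\ge1$ there is $c_r>0$ such that, for all large $L$,*
$$\Delta\ge c_r\,L^{2^{1-r}}(\ln L)^{1-2^{1-r}}.$$

*(b) For each fixed $\delta>0$ there is $K_\delta$ such that, for all large $L$, the bound $\Delta\le\delta$ implies*
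$$r\ge\log_2\ln L+\ln^*L-K_\delta.$$

## 4. Staged coding scheme

The remainder $MX-S$ is uniform and independent of $S$. Splitting its binary digits provides a fresh uniform variable $U_i$ for each question. So for any function $q$ from cells to $[0,1]$, we may ask whether $U_i\le q(S)$. If $q(S)=\alpha$, the observed answer has law $f$.

A *batch with lengths $m(s)$* assigns to each cell $s$ a codeword $z(s)\in\{0,1\}^{m(s)}$. Its $i$-th question uses
$$q_i(s)=\begin{cases}z_i(s),& i\le m(s),\\ \alpha,& i>m(s).\end{cases}$$
Once the codeword of the true cell has ended, the remaining questions are spent on fine digits of $X$, as in the dyadic policy. The questioner does not know the surprisal of the true cell, but the sets themselves adjust to it.

**Definition 1.** Let $\pi$ be the current posterior and $\hat s$ a most likely cell. Given parameters $h$ and $\lambda$, put
$$\bar u(s)=\min(-\ln\pi(s),\,h),\qquad w=K_1\sqrt{h\lambda}.$$
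The constants $K_1$ and $K_2$ depend only on the channel and are fixed in the Appendix. There are four types of round.

- A *short batch* has $m(s)=\lfloor(\bar u(s)-w)^+/C\rfloor$.
- A *long batch* has $m(s)=\lceil(\bar u(s)+w)/C\rceil$.
- An *alarm batch* has $m(\hat s)=0$, and $m(s)=\lceil K_2(\bar u(s)+\lambda)\rceil$ for $s\ne\hat s$.
- A *balanced question* is the single question $q=\alpha+\kappa(1_{\mathcal A}-a)$, with $\mathcal A$ and $a$ as in (3).

The alarm batch is a version of the "red alert" signalling of [6]. Repeating such rarely needed corrections to obtain a tower of exponentials is an idea from Gaussian feedback coding [13].

To track the tail of the surprisal, define for $x\ge0$
$$G_j(x)=E\ln\big(1+(e^{u_j}-1)e^{-x}\big).$$
Then $G_j(0)=H_j$, $G_j(x)\ge E(u_j-x)^+$ and $G_0(x)\le Me^{-x}$. Given $S$, the odds $e^{u_j}-1$ form a martingale in $j$. By concavity, $G_j(x)$ is non-increasing in $j$, and it is plainly non-increasing in $x$.

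In the next lemma, primes mark values after the round, and $\Delta'$ is the regret of that round.

**Lemma 3.** *The codewords can be chosen so that the following hold. In (i) and (ii), assume $h\ge3$, $\lambda\ge\ln h$ and $w\le h$. In (iii), assume $h,\lambda\ge1$.*

*(i) A short batch uses at most $Kh$ questions, and $\Delta'+G'(3w)\le G(h)+e^{-\lambda}$.*

*(ii) A long batch uses at most $Kh$ questions, $H'\le G(h)+e^{-\lambda}$, and $\Delta'\le w+1+H'$.*

*(iii) An alarm batch uses at most $K(h+\lambda)$ questions, $H'\le2G(h)+4e^{-\lambda}$, and $\Delta'\le K\lambda H$.*

*(iv) A balanced question has $\Delta'=0$ and $H'\le H-c\,\varepsilon$.*

For fixed $r\ge2$, the policy uses $r-2$ short batches, one long batch and one alarm batch. For bounded regret, it uses short batches until the entropy is bounded, then a bounded number of balanced questions, then alarm batches.

**Theorem 3.** *(a) For each fixed $r\ge1$ and all large $L$, some $r$-round policy with $O(L)$ questions has $D\le e^{-L}$ and*
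$$\Delta=O\big(L^{2^{1-r}}(\ln L)^{1-2^{1-r}}\big).$$

*(b) For each fixed $\delta>0$ and all large $L$, some policy with $O(L)$ questions and at most $\log_2\ln L+\ln^*L+O(1)$ rounds has $D\le e^{-L}$ and $\Delta\le\delta$.*

*The implied constants depend on the channel and on $r$ or $\delta$.*

Questions with $q\equiv\alpha$ can be appended to a round without changing the regret or increasing the distortion. Taking $L=cn$ in Theorems 2 and 3 therefore gives the statements of the Introduction.

**Corollary 1.** *Fix $r\ge1$ and $\delta>0$, and let $c>0$ be small enough in terms of $r$, $\delta$ and the channel. Among policies with $n$ questions and $D\le e^{-cn}$, as $n\to\infty$:*

- *the least regret with $r$ rounds is $\Theta\big(n^{2^{1-r}}(\ln n)^{1-2^{1-r}}\big)$;*
- *the least number of rounds with regret at most $\delta$ is $\log_2\ln n+\ln^*n+O(1)$.*

## 5. Non-uniform distribution

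Theorems 2 and 3 extend to every prior on $\mathbb R$ with a bounded density and a finite third absolute moment. The constants then also depend on the prior. Let $F$ be its distribution function and $U=F(X)$. Policies for $X$ and for $U$ correspond to each other and have the same regret $nC-I(X;B_r)$. Since $F$ is Lipschitz, the two distortions satisfy $D_U=O(D_X)$. This transfers the lower bounds.

For the upper bounds, let $\psi$ be $F^{-1}$ clipped to $[-A,A]$, extended by $-A$ to the left of $(0,1)$ and by $A$ to the right. If $|U-\hat U|\le\eta$, then
$$|\psi(U)-\psi(\hat U)|\le\psi(U+\eta)-\psi(U-\eta).$$
The right side is at most $2A$ and has mean at most $4A\eta$. Hence
$$E(\psi(U)-\psi(\hat U))^2\le8A^2\eta+4A^2D_U/\eta^2.$$
Also $E(X-\psi(U))^2\le E|X|^3/A$. The choice $\eta=D_U^{1/3}$ and $A=D_U^{-1/9}$ gives $D_X=O(D_U^{1/9})$. This changes $L$ by a bounded factor, which affects neither theorem.

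## 6. Conclusion

For channels whose output laws are distinct and share their support, exponentially small distortion has an entropy cost governed by the number of rounds. Each additional round takes the square root of this cost, up to a logarithmic factor whose order we have determined. The cost can be made arbitrarily small with $\log_2\ln n+\ln^*n+O(1)$ rounds, whereas removing it entirely needs linearly many. We have not determined the leading constants for fixed $r$. The scheme uses random codebooks, and we make no claim about its computational cost.

## 7. Appendix

### 7.1 Proof of Theorem 1

#### 7.1.1 Lower bound

Work in one round, conditionally on the history. Let $Z$ be the true answers and $Y$ the observed ones. By (1), zero regret means that $Y$ has law $f^{n_j}$. The functions $f_0,f_1$ are linearly independent, and so are their tensor products. Hence the $Z_i$ are independent Bernoulli($\alpha$).

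Let $\bar Z_i$ be $Z_i$ standardized, and expand $E[X\mid Z]$ in the orthonormal basis $\prod_{i\in J}\bar Z_i$. Conditional expectation given $Y$ maps these functions to orthogonal functions of squared norm $(1-\sigma^2)^{|J|}$. Therefore
$$\operatorname{var}(E[X\mid Y])\le(1-\sigma^2)\operatorname{var}(X).$$
So each round leaves at least a fraction $\sigma^2$ of the expected posterior variance, which starts at $1/12$.

#### 7.1.2 Upper bound

Let $F_j$ be the posterior distribution function after round $j$. Put $\xi_j=\Phi^{-1}(F_j(X))$, where $\Phi$ is the standard normal distribution function. Then $\xi_j$ is standard normal and independent of $B_j$.

Cut $[0,1]$ into intervals indexed by $z\in\{0,1\}^b$, of lengths $\alpha^{|z|}(1-\alpha)^{b-|z|}$, in increasing order of the weight $|z|$. In round $j$, ask for the $b$ coordinates of the index $Z$ of the interval containing $F_{j-1}(X)$. The regret is zero, and $(\xi_{j-1},Y^{(j)},\xi_j)$ has the same law in every round.

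Let $T$ be $|Z|$ standardized, let $t_j=E[T\mid Y^{(j)}]$, and let $b\to\infty$. Convergence of the binomial quantiles gives $T=\xi_{j-1}+o_P(1)$. Given $Y^{(j)}$, the $Z_i$ are independent, and the conditional variance of $T$ tends to $\sigma^2$ in probability.

By the Berry–Esseen theorem, the conditional distribution function of $T-t_j$ converges uniformly, in probability, to $\Phi(\cdot/\sigma)$. The same then holds for $\xi_{j-1}-t_j$. Evaluating at the variable itself gives
$$\Phi(\xi_j)=\Phi\big((\xi_{j-1}-t_j)/\sigma\big)+o_P(1).$$
Since $\xi_j$ is standard normal, it follows that $\xi_{j-1}=t_j+\sigma\xi_j+o_P(1)$.

Iterating, $\xi_0=\hat\xi+\sigma^r\xi_r+o_P(1)$, where $\hat\xi=\sum_j\sigma^{j-1}t_j$ is a function of the answers. Estimate $X=\Phi(\xi_0)$ by $\Phi(\hat\xi)$. As $\Phi$ is bounded and $(2\pi)^{-1/2}$-Lipschitz, $\limsup_{b\to\infty} D\le\sigma^{2r}/(2\pi)$. ∎

### 7.2 Editing the answers

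An *output law* is the law $P$ of the noisy version $Y$ of a random vector $Z\in\{0,1\}^m$. We identify laws with their densities. The density of $Y_i$ given $Y_1,\dots,Y_{i-1}$ is
$$P_i=f\,(1+\mu_ig),\qquad g=\frac{f_1-f_0}{f},\qquad \mu_i=\Pr(Z_i=1\mid Y_1,\dots,Y_{i-1})-\alpha.$$
Here $|g|\le1/\kappa$ and $|\mu_i|\le1$.

An *edit* $Y'$ of $Y$ is built from left to right, using auxiliary randomness independent of $(Z,Y)$. At step $i$, the value $Y_i$ is replaced with probability $\omega_i(Y_i)<1$ by a draw from a density $\nu_i$, and is kept otherwise. Let $\mathcal F_{i-1}$ be generated by $Y_1,\dots,Y_{i-1}$ and the auxiliary randomness used so far. We require that $\omega_i$, $\nu_i$ and a bound $\theta_i\ge\sup\omega_i$ be determined by $\mathcal F_{i-1}$. Write $P'$ for the law of $Y'$.

**Lemma 4.** *Suppose that $\nu_i\le A\min(f_0,f_1)$ for all $i$, with $A\ge1$.*

*(a) $\mathrm{KL}(P'\|P)\le A^2E\sum_i\theta_i^2$.*

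*(b) If $A\theta_i\le\frac12$ and $\sum_i\theta_i^2\le s$ almost surely, then for every event $\mathcal E$,*
$$P(\mathcal E)\le e^{A^2s}\sqrt{P'(\mathcal E)},\qquad P'(\mathcal E)\le e^{A^2s}\sqrt{P(\mathcal E)}.$$

*Proof.* Given $Z$ and $\mathcal F_{i-1}$, the density of $Y_i'$ is
$$\phi_i=f_{Z_i}(1-\omega_i)+\nu_i\int f_{Z_i}\omega_i.$$
Thus $\phi_i>0$ and $|\phi_i/f_{Z_i}-1|\le A\theta_i$. Let $N=\prod_i(f_{Z_i}/\phi_i)(Y_i')$. After reweighting by $N$, the law of $Z$ is unchanged, and $Y'$ has density $\prod_if_{Z_i}$ given $Z$. So $Y'$ has law $P$ under the reweighted measure.

Data processing gives
$$\mathrm{KL}(P'\|P)\le E\ln(1/N)=\sum_iE\,\mathrm{KL}(\phi_i\|f_{Z_i}).$$
Bounding each divergence by the $\chi^2$ divergence proves (a).

Under the assumptions of (b),
$$\int\frac{\phi_i^2}{f_{Z_i}}\le1+A^2\theta_i^2,\qquad \int\frac{f_{Z_i}^2}{\phi_i}\le1+2A^2\theta_i^2.$$
By successive conditioning, $N^{-1}e^{-A^2\sum\theta_i^2}$ and $N^2e^{-2A^2\sum\theta_i^2}$ have mean at most $1$. So $EN^{-1}$ and $EN^2$ are at most $e^{2A^2s}$. Now apply Cauchy–Schwarz to
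$$P(\mathcal E)=E[N1_{\mathcal E}(Y')]\quad\text{and}\quad P'(\mathcal E)=E[N^{-1/2}\cdot N^{1/2}1_{\mathcal E}(Y')].\qquad∎$$

### 7.3 Proof of Lemma 1

**Lemma 5.** *Let $P^0,P^1$ be output laws of length $m$, and let $d_k=\mathrm{KL}(P^k\|f^m)$. Then*
$$\int\sqrt{P^0P^1}\ge e^{-K(d_0+d_1)}.$$

*Proof.* Generate $Y^0\sim P^0$ and $Y^1\sim P^1$ together, using at step $i$ the maximal coupling of $P_i^0$ and $P_i^1$. If $Y_i^0=Y_i^1$, let $Y_i'$ be the common value. Otherwise draw $Y_i'$ independently from the density proportional to $\min(f_0,f_1)$.

Then $Y'$ is an edit of $Y^0$, with $Y^1$ generated from $Y^0$ and auxiliary randomness, and
$$\omega_i=(1-P_i^1/P_i^0)^+\le\theta_i:=\tfrac2\kappa\big(|\mu_i^0|+|\mu_i^1|\big).$$
Indeed, if $|\mu_i^0|\le\kappa/2$ then $P_i^0\ge f/2$, and otherwise $\theta_i\ge1$. By symmetry, $Y'$ is also an edit of $Y^1$ with the same $\theta_i$.

The chain rule and Pinsker's inequality give $E\sum_i(\mu_i^k)^2\le Kd_k$. By Lemma 4(a), $\mathrm{KL}(P'\|P^k)\le K(d_0+d_1)$ for $k=0,1$. Finally, Jensen's inequality gives
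$$\ln\int\sqrt{P^0P^1}\ge-\tfrac12\mathrm{KL}(P'\|P^0)-\tfrac12\mathrm{KL}(P'\|P^1).\qquad∎$$

To prove Lemma 1, fix a history before round $j$. Put $\epsilon=1-\max\pi_{j-1}$ and $d=\mathrm{KL}(p_j\|f^{n_j})$, and take $\mathcal A$ as in (3). Let $P^1$ and $P^0$ be the laws of $Y^{(j)}$ given $S\in\mathcal A$ and given $S\notin\mathcal A$. These are output laws, because the round is non-adaptive.

The sum $ad_1+(1-a)d_0$ equals $d$ plus the information that the round gives about $1_{\mathcal A}(S)$. It is therefore at most $d+1$, and so $d_0+d_1\le2(d+1)/\epsilon$. Any guess of $1_{\mathcal A}(S)$, and hence any guess of $S$, fails with probability at least
$$a\int\min(P^0,P^1)\ge\frac a2\Big(\int\sqrt{P^0P^1}\Big)^2\ge\frac\epsilon4e^{-K(d+1)/\epsilon}.$$
The right side is jointly convex in $(\epsilon,d)$. Averaging over histories gives
$$\varepsilon_j\ge\tfrac14\varepsilon_{j-1}\,e^{-K(\Delta+1)/\varepsilon_{j-1}}.$$
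Take logarithms and use $\ln(4/\varepsilon_{j-1})\le4/\varepsilon_{j-1}$. ∎

### 7.4 Proof of Lemma 2

**Lemma 6.** *There are channel constants $c_0,K_0>0$ with the following property. Let $P$ be an output law, $Y\sim P$ and $V=\ln(P/f^m)(Y)$. For $2\le w\le c_0t$,*
$$\Pr(V\le t+w)\le e^{K_0w^2/t}\sqrt{\Pr(V\le t-w)}+3e^{-w},\tag{6}$$
$$\Pr(V>t-w)\le e^{K_0w^2/t}\sqrt{\Pr(V>t+w)+3e^{-w}}.\tag{7}$$

*Proof.* We construct a light edit that lowers $V$ by $2w$.

*The edit.* We have $\int fg=0$, $g\not\equiv0$ and $\min(f_0,f_1)>0$. So for some $\gamma\in(0,1)$, both sets
$$E_\pm=\{\pm g\ge\gamma,\ \min(f_0,f_1)\ge\gamma f\}$$
have $f$-mass at least $\gamma$. Let $\nu_\pm$ be $f$ conditioned on $E_\pm$. Then $\nu_\pm\le\gamma^{-2}\min(f_0,f_1)$. Put
$$\chi=\int fg^2,\qquad v=\frac{t}{4\chi},\qquad \theta=\frac{20w}{\gamma^2v}.$$
Choose $c_0\le1/8$ so small that $2\le w\le c_0t$ implies $v\ge1$ and $\theta\le\gamma^2/4$.

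Call step $i$ *active* if $\sum_{k<i}\mu_k^2<v$. At an active step:

- if $\mu_i>0$, take $\omega_i=\theta\mu_i1_{E_+}$ and $\nu_i=\nu_-$;
- if $\mu_i<0$, take $\omega_i=\theta|\mu_i|1_{E_-}$ and $\nu_i=\nu_+$.

Make no other changes. Let $\Gamma$ be the sum of $\mu_i^2$ over the active steps, so that $\Gamma\le v+1\le2v$. Lemma 4(b) applies with $A=\gamma^{-2}$ and $s=2\theta^2v$. We define $K_0$ by $A^2s=K_0w^2/t$.

*One step.* Given $\mathcal F_{i-1}$, the variable $Y_i$ has density $P_i$. Let $P_i'$ be the density of $Y_i'$ given $\mathcal F_{i-1}$, and put
$$R_i=\frac{(P_i'/f)(Y_i')}{(P_i/f)(Y_i)}.$$
Consider an active step with $\mu=\mu_i>0$; the other sign is symmetric. A replacement occurs with probability $\tau=\theta\mu P_i(E_+)\ge\gamma\theta\mu$. On $E_+$ we have $P_i/f\ge1$ and $P_i'=(1-\theta\mu)P_i$. On $E_-$,
$$P_i'/f\le1-\gamma\mu+\theta\mu/\gamma\le1-\gamma\mu/2.$$
Splitting according to whether a replacement occurs, and using $\sqrt{P_iP_i'}\le(P_i+P_i')/2$, we get
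$$\begin{aligned}
E[\sqrt{R_i}\mid\mathcal F_{i-1}]&\le\int(1-\omega_i)\frac{P_i+P_i'}2+\tau\Big(1-\frac{\gamma\mu}4\Big)\\
&=1+\frac{\tau\theta\mu}2-\frac{\tau\gamma\mu}4\ \le\ 1-\frac{\gamma^2\theta\mu^2}8.
\end{aligned}\tag{8}$$
At steps with $\omega_i=0$ we have $R_i=1$.

*All steps.* Put $\tilde V=\sum_i\ln(P_i'/f)(Y_i')$ and $V'=\ln(P/f^m)(Y')$. Then
$$Ee^{(\tilde V-V)/2+\gamma^2\theta\Gamma/8}\le1,\qquad Ee^{V'-\tilde V}=1,\qquad Ee^{V-\chi\sum_i\mu_i^2}\le1.$$
The first bound follows from (8). The second holds because reweighting by $e^{-\tilde V}$ gives $Y'$ the law $f^m$. The third follows from $\int P_i^2/f=1+\chi\mu_i^2$.

Apply Markov's inequality to each at level $e^w$. Outside an event of probability at most $3e^{-w}$,
$$V'\le V+3w-\frac{\gamma^2\theta\Gamma}4\qquad\text{and}\qquad V\le\chi\sum_i\mu_i^2+w.$$
If $\Gamma\ge v$, the first inequality gives $V'\le V-2w$. If $\Gamma<v$, then every step is active, so $\sum_i\mu_i^2<v$ and $V'\le t/4+4w\le t-w$. In both cases, $V\le t+w$ implies $V'\le t-w$.

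Thus, with $\mathcal E=\{\ln(P/f^m)\le t-w\}$,
$$\Pr(V\le t+w)\le P'(\mathcal E)+3e^{-w}.$$
Equivalently, $P'(\mathcal E^c)\le\Pr(V>t+w)+3e^{-w}$. Lemma 4(b), applied to $\mathcal E$ and to $\mathcal E^c$, gives (6) and (7). ∎

We now prove Lemma 2. By (2) and $u_j\ge0$, we have $V_j-u_{j-1}\le W_j$. Also $EW_j^+\le\Delta_j+Ee^{-W_j}\le\Delta+1$. Hence
$$\Pr(V_j>u_{j-1}+w)\le\frac{\Delta+1}w.\tag{9}$$
Again by (2),
$$\Pr(V_j\le u_{j-1}-w,\ u_j<w/2)\le\Pr(W_j<-w/2)\le e^{-w/2}.\tag{10}$$

Given $(S,B_{j-1})$, the answers $Y^{(j)}$ have an output law and $u_{j-1}$ is a constant. On the event $\{u_{j-1}\ge T\}$, apply Lemma 6 with $t=u_{j-1}$. Then average, using the concavity of the square root.

From (7) and (9),
$$\Pr(u_{j-1}\ge T,\ V_j>u_{j-1}-w)\le e^{K_0w^2/T}\sqrt{\frac{\Delta+1}w+3e^{-w}}.$$
Together with (10) and $e^{-w}\le1/w$, this gives (4).

From (6), (9) and (10),
$$\Pr(u_{j-1}\ge T)\le\frac{\Delta+1}w+3e^{-w}+e^{K_0w^2/T}\sqrt{\Pr(u_j\ge w/2)+e^{-w/2}}.$$
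Finally, $\Pr(u_j>\ln2)\le2\varepsilon_j$. Indeed, if $\max\pi_j\ge\frac12$, then $u_j>\ln2$ forces $S$ to differ from the most likely cell, and otherwise $2(1-\max\pi_j)>1$. Since $w/2>\ln2$, this proves (5). ∎

### 7.5 Proof of Theorem 2

Take $M=\lceil e^{L/4}\rceil$, so that $u_0\ge T_0:=L/4$. If $\hat X$ falls in the wrong cell, then either $|\hat X-X|>\eta$, or $X$ is within $\eta$ of a cell boundary. With $\eta=e^{-5L/12}$, this gives
$$\varepsilon_r\le D/\eta^2+2M\eta\le5e^{-L/6}.\tag{11}$$

#### 7.5.1 Fixed number of rounds

By (11) and Lemma 1, for large $L$,
$$\varepsilon_{r-1}\le K(\Delta+1)/L.\tag{12}$$
For $r=1$ this is the claim, because $\varepsilon_0\ge\frac12$.

Let $r\ge2$ and $\beta=2^{1-r}\le\frac12$. We may assume $\Delta\le L^\beta\ln L$, since otherwise there is nothing to prove. For $1\le j\le r-1$, define
$$w_j=\sqrt{\frac{\beta\,T_{j-1}\ln L}{4K_0}},\qquad T_j=\frac{w_j}2.$$
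By induction, $w_j=\Theta\big(L^{2^{-j}}(\ln L)^{1-2^{-j}}\big)$. For large $L$ we have $2\le w_j\le c_0T_{j-1}$, and $e^{K_0w_j^2/T_{j-1}}=L^{\beta/4}$.

If $j\le r-2$, then $w_j\ge L^{2\beta}$, so the last term of (4) is $O(L^{-\beta/4}\sqrt{\ln L})$. Therefore $\Pr(u_{r-2}\ge T_{r-2})=1-o(1)$.

Now apply (5) with $j=r-1$. By (12), $\varepsilon_{r-1}=O(L^{-1/2}\ln L)$, so the last term of (5) is $O(L^{-1/8}\sqrt{\ln L})$. Hence $\Delta+4\ge(1-o(1))\,w_{r-1}$, which proves (a).

#### 7.5.2 Bounded regret

Put $T_j=\sqrt{T_{j-1}}$ and $w_j=2T_j$. Let $k$ be the last index with $T_k\ge T_*$, where $T_*$ is a large constant depending on $\delta$. Then $k=\log_2\ln L-O(1)$.

Over the steps $j\le k$, the losses in (4) add up to at most
$$3e^{4K_0}\sqrt{\delta+1}\sum_{j\le k}T_j^{-1/2}\le6e^{4K_0}\sqrt{\frac{\delta+1}{T_*}}\le\frac12.$$
So for all $j\le\min(k,r)$ we have $\Pr(u_j\ge T_*)\ge\frac12$, and hence $\varepsilon_j\ge\frac14$. By (11), $r>k$ for large $L$.

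Let $K'\ge1$ be at least the constant $K(\delta+1)$ from Lemma 1, and put $y_j=2K'/\varepsilon_j$. Since $2K'\le y_{j-1}\le e^{y_{j-1}/2}$, Lemma 1 gives
$$y_j\le2K'e^{y_{j-1}/2}\le e^{y_{j-1}}.$$
Thus $\ln^*y_j\le\ln^*y_{j-1}+1$. We have $y_k\le8K'$, while $y_r\ge L$ by (11). Hence $r-k\ge\ln^*L-O(1)$, which proves (b). ∎

### 7.6 Proof of Lemma 3

Fix a history and drop the round index. In a batch of size $b$, the answers given $S=s$ have density $f^b\Lambda_s$, where
$$\Lambda_s(y)=\prod_{i\le m(s)}\frac{f_{z_i(s)}}{f}(y_i).$$
So $V=\ln\Lambda_S(Y)$, and $E[V\mid S]=Cm(S)$ for every codebook. The bounds on the batch sizes follow directly from Definition 1.

Draw all codeword letters independently from Bernoulli($\alpha$). For $s\ne S$, the mean of $\Lambda_s(Y)$ given $(S,z(S),Y)$ is $1$. By Jensen's inequality, conditionally on these variables,
$$E\ln\big(1+(e^{u'}-1)e^{-x}\big)\le\ln(1+e^{u-x-V})\le(u-h)^++\ln(1+e^{\bar u-x-V}),\tag{13}$$
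$$EW\le\ln\big(1-e^{-u}+e^{V-u}\big),\tag{14}$$
where $\bar u=\bar u(S)$.

In each part below, only one quantity is averaged over codebooks. For each history we select, among the finitely many codebooks, one that minimizes this quantity. The resulting policy is deterministic.

Given $S$, the variable $V$ is a sum of $m=m(S)$ independent copies of a variable $\zeta$ with
$$E\zeta=C,\qquad \zeta\le\ln(1/\kappa),\qquad Ee^{-\zeta}=1.$$
Hence $Ee^{x(\zeta-C)}\le e^{Kx^2}$ for $|x|\le\frac12$.

In parts (i) and (ii) we have $m\le3h/C$. Take $K_1\ge1$, so that $w\ge1$ and $x=\frac12\sqrt{\lambda/h}\le\frac12$. Using $\ln(1+y)\le y^x/x$, we obtain for either sign
$$E\ln\big(1+e^{\pm(V-Cm)-w}\big)\le2\sqrt h\,e^{K\lambda-K_1\lambda/2}\le\tfrac12e^{-\lambda}.\tag{15}$$
The last step fixes $K_1$ large enough, and uses $\lambda\ge\ln h>1$.

**Short batch.** Here $Cm\ge\bar u-w-1\ge\bar u-2w$. So (13) with $x=3w$, together with (15), gives
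$$G'(3w)\le G(h)+\tfrac12e^{-\lambda}$$
on average over codebooks. If $m(S)=0$, the right side of (14) is zero. Otherwise $Cm\le u-w$, and that side is at most $\ln(1+e^{V-Cm-w})$. So the average regret is at most $\frac12e^{-\lambda}$. Adding the two bounds proves (i).

**Long batch.** Here $\bar u+w\le Cm\le u+w+1$. The bound on $H'$ follows from (13) with $x=0$ and from (15). By (2), for every codebook,
$$\Delta'=C\,Em(S)-H+H'\le w+1+H'.$$

**Alarm batch.** Since $f_0\ne f_1$, we have $Ee^{-\zeta/2}<1$. Define $K_2$ by $Ee^{-\zeta/2}=e^{-1/K_2}$. Put $J=e^{(u-V)/2}$. For $S\ne\hat s$,
$$E[J\mid S]\le e^{u/2-\bar u-\lambda}\le e^{(u-h)^+/2-\lambda}.$$
By (13), the event $S\ne\hat s$ contributes at most $E[\ln(1+J^2);S\ne\hat s]$ to $H'$.

If $S=\hat s$, the answers have law $f^b$. Put $y_s=\pi(s)\Lambda_s(Y)$. Then
$$\pi(\hat s)\,u'=\pi(\hat s)\ln\Big(1+\sum_{s\ne\hat s}\frac{y_s}{\pi(\hat s)}\Big)\le\sum_{s\ne\hat s}\ln(1+y_s)\le\sum_{s\ne\hat s}y_s\min(1,y_s^{-1/2}).$$
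Integrating against $f^b$ shows that this event contributes at most $E[\min(1,J);S\ne\hat s]$.

Now $\ln(1+J^2)+\min(1,J)\le4\ln(1+J)$. Jensen's inequality gives
$$H'\le4E\ln\big(1+e^{(u-h)^+/2-\lambda}\big)\le2G(h)+4e^{-\lambda}.$$
For the regret, (2) together with $H'\le H$ and $\varepsilon\le H$ gives
$$\Delta'\le C\,Em(S)\le K(H+\lambda\varepsilon)\le K\lambda H.$$

**Balanced question.** The true answer is $1$ with probability exactly $\alpha$, so the regret is zero. Given $S\in\mathcal A$, the observed answer has density $f+\kappa(1-a)(f_1-f_0)$. By Pinsker's inequality and (3), the information gained about $S$ is at least
$$\tfrac12\,a\,\kappa^2(1-a)^2\|f_1-f_0\|_1^2\ge c\,(1-\max\pi).$$
Averaging over histories proves (iv). ∎

### 7.7 Proof of Theorem 3

Take $M=\lceil e^L\rceil$ and $h_0=3L$. Then $G(h_0)\le2e^{-2L}$ at all times.

Every policy below ends with the same *final batch*, an alarm batch with $h=h_0$ and $\lambda=2L$. It uses $O(L)$ questions and leaves $H\le8e^{-2L}$. The centre of the most likely cell then has distortion at most
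$$8e^{-2L}+M^{-2}\le e^{-L}.$$
The regret of the final batch is at most $KL$ times the value of $H$ before it.

#### 7.7.1 Fixed number of rounds

For $r=1$, use the final batch alone. Its regret is at most $nC=O(L)$.

For $r\ge2$, put $\lambda=\ln(3L)$, $w_j=K_1\sqrt{h_{j-1}\lambda}$ and $h_j=3w_j$. Then $w_j=\Theta\big(L^{2^{-j}}(\ln L)^{1-2^{-j}}\big)$, and the hypotheses of Lemma 3 hold for large $L$.

In each round $j\le r-2$, use a short batch with $h=h_{j-1}$. Summing Lemma 3(i) gives
$$\Delta_1+\dots+\Delta_{r-2}+G_{r-2}(h_{r-2})=O(1/L).$$
In round $r-1$, use a long batch with $h=h_{r-2}$. It leaves $H=O(1/L)$ at regret $w_{r-1}+O(1)$. The final batch then has regret $O(1)$. This proves (a).

#### 7.7.2 Bounded regret

*Stage 1: short batches.* Let $h_*\ge3$ be a constant so large that $3/h_*\le\delta/2$ and
$$3K_1\sqrt{h\ln h}\le h^{2/3}\le h/2\qquad\text{for all }h\ge h_*.$$
In round $j$, use a short batch with $h=h_{j-1}$ and $\lambda=\ln h_{j-1}$, and put $h_j=3K_1\sqrt{h_{j-1}\ln h_{j-1}}$. Stop at the first $k$ with $h_k\le h_*$. This stage uses $O(L)$ questions.

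The numbers $\ell_j=\ln h_j$ decrease at least geometrically, and
$$\ell_j=\frac{\ell_{j-1}}2\Big(1+O\Big(\frac{\ln\ell_{j-1}}{\ell_{j-1}}\Big)\Big).$$
The product of the correction factors is therefore bounded, so $k\le\log_2\ln L+O(1)$.

By Lemma 3(i), for $1\le j\le k$,
$$\Delta_1+\dots+\Delta_j+G_j(h_j)\le2e^{-2L}+\sum_{i<j}\frac1{h_i}\le\frac3{h_{j-1}}.$$
So the regret of this stage is at most $\delta/2$. Moreover, from round $k$ on,
$$G(x)\le3/x\qquad\text{for all }x\ge h_*.\tag{16}$$
For $h_j\le x\le h_{j-1}$, this follows from the previous display and the monotonicity of $G$. For $x\ge h_0$, it follows from $G(x)\le Me^{-x}$.

*Stage 2: balanced questions.* At the start of this stage, $H\le h_*+1$. Since $\varepsilon$ is non-increasing, Lemma 3(iv) shows that $N$ balanced questions give $\varepsilon\le(h_*+1)/(cN)$.

We have $E[u;S=\hat s]\le\varepsilon$, because $p\ln(1/p)\le1-p$. Also $E[u;S\ne\hat s]\le x\varepsilon+G(x)$. By (16),
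$$H\le(1+x)\,\varepsilon+3/x\qquad\text{for all }x\ge h_*.$$
So for any constant $y_0$, a number of rounds independent of $L$ brings $H$ below $10/y_0$, at zero regret.

*Stage 3: alarm batches.* Take a large constant $y_0\ge\max(h_*,256)$, and put
$$y_{i+1}=\min\big(e^{\sqrt{y_i}},\ y_0L\big).$$
Suppose that $H\le10/y_i$. Use an alarm batch with $h=y_{i+1}$ and $\lambda=\sqrt{y_i}$. By Lemma 3(iii) and (16), it leaves $H\le10/y_{i+1}$ at regret at most $K/\sqrt{y_i}$. Continue until $y_i=y_0L$. Then use the final batch, whose regret is at most $K/y_0$.

Before the cap $y_0L$ is reached, $y_{i+1}^{1/4}\ge\exp(y_i^{1/4})$. So this stage has at most $\ln^*L+O(1)$ rounds. The $y_i$ also at least double before the cap. The stage therefore uses $O(y_0L)$ questions and has total regret at most $K/\sqrt{y_0}$. Choosing $y_0$ so that this is at most $\delta/2$ proves (b). ∎
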